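\documentclass[letterpaper]{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\all}{\hbox{for all}}
\newcommand{\bra}[2]{\langle#1,#2\rangle}
\newcommand{\dbs}{^{**}}
\newcommand{\trs}{^{***}}
\newcommand{\eps}{\varepsilon}
\newcommand{\half}{{\textstyle\frac{1}{2}}}
\newcommand{\RR}{\mathbb R}
\newcommand{\toto}{\rightrightarrows}
\newcommand{\ts}{\textstyle}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\newcommand{\Cor}{Corollary~\ref}
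\newcommand{\Fac}{Fact~\ref}
\newcommand{\Lem}{Lemma~\ref}
\newcommand{\Sec}{Section~\ref}
\newcommand{\Thm}{Theorem~\ref}

\title{Gossez's skew linear map as a universal obstruction to type (D)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}\noindent
We prove that a maximally monotone multifunction whose domain has an interior point fails to be of type (D) exactly when its graph contains a bounded sequence that reproduces the triangular pattern of Gossez's skew linear map. For a bounded linear monotone operator $A$, the pattern can be taken to be an exact copy of Gossez's map in the skew part of $A$, and the copies can be counted. If there are $n$ of them then the complement of the closure of the range of $A + \lambda J$ has the homotopy type of the sphere $S^{n-1}$. These results hold in every Banach space. An example shows that the interior point cannot be dispensed with.
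\end{abstract}

{\small \noindent {\bfseries 2020 Mathematics Subject Classification:}
{Primary 47H05; Secondary 46B10, 47N10, 55P15.}}

\noindent {\bfseries Keywords:} Skew linear operator, maximal monotonicity, type (D), duality map, double limit criterion.

\section{Introduction}
Gossez's skew linear map $G\colon\ \ell_1 \to \ell_\infty$ is the operator with matrix
\begin{equation}\label{GDEF}
\bra{e_m}{Ge_n} = \sgn(n - m).
\end{equation}
It was used in \cite{GOSSEZRANGE} and \cite{GOSSEZCONV} to show that the range of a coercive maximally monotone multifunction need not be dense, and need not have convex closure. \big(We write $D(\cdot)$, $R(\cdot)$ and $\gra$ for domain, range and graph, and $J := \partial\half\|\cdot\|^2$ for the duality map.\big) Simons proved in \cite{SIMONS} that $\overline{R(G + \lambda J)}$ is not convex for $0 < \lambda < 4$, and Bauschke, Moursi and Wang extended this in \cite{BMW} to all $\lambda > 0$. Simons also gave an explicit $w\trs \in \ell_1\trs$ of norm $1$ such that,
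\begin{equation}\label{GSTAR}
\all\ x\dbs \in \ell_1\dbs,\quad \bra{G^*x\dbs}{x\dbs} = -\bra{x\dbs}{w\trs}^2.
\end{equation}
\par
These pathologies do not occur for multifunctions of {\em type (D)}, a class that goes back to \cite{GOSSEZ} and to which much of the reflexive theory extends. The recent counterexamples to Rockafellar's sum conjecture in \cite{YANG} and \cite{BOT} show how much can be lost outside this class. The multifunctions not of type (D) that were constructed in \cite{FP}, \cite{BS} and \cite{BBWY} are all modeled on $G$. Our purpose is to show that, as soon as the domain has an interior point, the pattern \eqref{GDEF} is present in {\em every} example.
\par
Our main result, \Thm{MAINthm}, says that {\em if $T$ is maximally monotone and $D(T)$ has an interior point, then $T$ fails to be of type {\rm(D)} exactly when there are $\eps > 0$ and a bounded sequence $(x_n,x_n^*)$ in $\gra T$ such that}
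\begin{equation}\label{GSEQ}
\bra{x_m - x_n}{x_n^*} \ge \eps\quad\hbox{whenever}\quad m < n.
\end{equation}
In \Sec{SEQsec}, we see that \eqref{GSEQ} amounts to the following: along a subsequence, and up to an additive constant, the matrix $\bra{x_m}{x_n^*}$ is asymptotically that of $\alpha G + \beta I$, with $0 \le \beta < \alpha$. The usual descriptions of type (D) (see \Fac{NIfact}) compare the graph with points outside it. Condition \eqref{GSEQ} involves only countably many points of the graph itself. In \Sec{CONSsec}, we deduce that type (D) is unaffected by nonlinear compact perturbations and rescalings, and is preserved by integration.
\par
In \Sec{LINsec}, we attach an {\em index} to a bounded skew operator, and prove in \Thm{COPYthm} that it counts the exact copies of $G$ that the operator contains. In \Thm{SPHEREthm}, we prove that if the skew part of a bounded linear monotone operator $A\colon\ E \to E^*$ has index $n$ then $E^* \setminus \overline{R(A + \lambda J)}$ is homotopy equivalent to $S^{n-1}$. This comes from a duality theorem for nonlinear maps, \Thm{DUALthm}. Bauschke and Borwein showed in \cite{BB} that $A$ is of type (D) exactly when, in our terminology, the index is $0$, and that case of \Thm{SPHEREthm} is known (see \cite[Chapter 15]{HEINZ}). Eqn.\ \eqref{GSTAR} says that $G$ has index $1$. So, for every $\lambda > 0$, {\em $\overline{R(G + \lambda J)}$ separates $\ell_\infty$ into exactly two pieces, both contractible}.
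\par
In \Sec{EXsec}, we construct an unbounded maximally monotone skew operator that is not of type (D), although its graph contains no bounded sequence satisfying \eqref{GSEQ}.
\par
\Thm{MAINthm} is an analog for type (D) of the criteria of Grothendieck \cite{GROTH} and James \cite{JAMES} for weak compactness. \Thm{COPYthm} is an analog of the theorem of Lindenstrauss and Pe\l czy\'nski \cite{LP} that the summation operator factors through every operator that is not weakly compact, and our use of Helly's lemma in its proof follows James. There is also a parallel in game theory, where \eqref{GDEF} is the game of naming the larger integer. Hanneke, Livni and Moran proved in \cite{HLM} that the minimax theorem holds for win--lose games that do not contain this game.
\par
Throughout, $E$ is a nonzero real Banach space, and $\wh x$ is the canonical image in $E\dbs$ of $x \in E$.

\section{Gossez sequences}\label{SEQsec}
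\begin{definition}\label{Ddef}
Let $T\colon\ E \toto E^*$ be maximally monotone. For $(x^*,x\dbs) \in E^* \times E\dbs$, let
\begin{equation*}
\delta_T(x^*,x\dbs) := \ts\inf_{(a,a^*) \in \gra T}\bra{a^* - x^*}{\wh a - x\dbs}.
\end{equation*}
$T$ is {\em of type {\rm(D)}} if, whenever $\delta_T(x^*,x\dbs) \ge 0$, there is a bounded net $(a_\gamma,a_\gamma^*)$ in $\gra T$ such that $\wh{a_\gamma} \to x\dbs$ weak$^*$ and $a_\gamma^* \to x^*$ in norm. The {\em Fitzpatrick function} of $T$ is defined on $E \times E^*$ by
\begin{equation*}
\varphi_T(x,x^*) := \ts\sup_{(a,a^*) \in \gra T}\big[\bra{x}{a^*} + \bra{a}{x^*} - \bra{a}{a^*}\big].
\end{equation*}
It is convex and norm$\times$weak$^*$ lower semicontinuous, and $\varphi_T(x,x^*) \ge \bra{x}{x^*}$, with equality exactly on $\gra T$. See \cite{FITZ}.
\end{definition}

The implication (a)$\Rightarrow$(b) below is due to Simons \cite[Lemma 15]{RANGE}. The rest is due to Marques Alves and Svaiter, \cite[Theorem 4.4]{MASD} and \cite[Theorem 1.2]{MASNEW}.

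\begin{fact}\label{NIfact}
Let $T\colon\ E \toto E^*$ be maximally monotone. The following are equivalent.
\par\noindent
{\rm(a)}\enspace $T$ is of type {\rm(D)}.
\par\noindent
{\rm(b)}\enspace $\delta_T \le 0$ on $E^* \times E\dbs$.
\par\noindent
{\rm(c)}\enspace For all $(y,y^*) \in E \times E^*$, the infimum over $(x,x^*) \in E \times E^*$ of the nonnegative quantity
\begin{equation*}
\varphi_T(x,x^*) - \bra{x}{x^*} + \half\|x - y\|^2 + \half\|x^* - y^*\|^2 + \bra{x - y}{x^* - y^*}
\end{equation*}
is $0$.
\end{fact}

\begin{definition}
A {\em Gossez sequence} for $T\colon\ E \toto E^*$ is a sequence $(x_n,x_n^*)_{n \ge 1}$ in $\gra T$ that is bounded in $E \times E^*$ and satisfies \eqref{GSEQ} for some $\eps > 0$.
\end{definition}

For instance, $(e_n,Ge_n)$ is a Gossez sequence for $G$, with $\eps = 1$. The existence of a Gossez sequence is unaffected if $\gra T$ is translated by an element $(y,y^*)$ of $E \times E^*$, since we can pass to a subsequence along which $\bra{x_n}{y^*}$ varies by less than $\eps/2$. The next result explains the name.

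\begin{lemma}\label{MATRIXlem}
A monotone multifunction $T$ has a Gossez sequence if, and only if, there are a bounded sequence $(x_n,x_n^*)$ in $\gra T$ and $\alpha,\beta,\gamma \in \RR$ such that $0 \le \beta < \alpha$ and, as $\min(m,n) \to \infty$,
\begin{equation}\label{MATRIX}
\bra{x_m}{x_n^*} - \big[\alpha\sgn(n - m) + \beta\delta_{mn} + \gamma\big] \to 0.
\end{equation}
\end{lemma}
\begin{proof}
If \eqref{MATRIX} holds then a tail of the sequence satisfies \eqref{GSEQ} with $\eps = \half(\alpha - \beta)$. Conversely, by Ramsey's theorem and a diagonal argument, a Gossez sequence has a subsequence along which $\bra{x_m}{x_n^*}$ has limits $v$, $d$ and $u$ as $\min(m,n) \to \infty$ with $m < n$, $m = n$ and $m > n$, respectively. Monotonicity gives $2d \ge u + v$, and \eqref{GSEQ} gives $v > d$. Now let $\alpha := \half(v - u)$, $\gamma := \half(u + v)$ and $\beta := d - \gamma$.
\end{proof}

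\begin{remark}
The inequality $\beta < \alpha$ has to be strict if it is to detect the failure of type (D). Let $f(x) := \sup_k x_k$ on $c_0$, and $y_n := -\sum_{k < n}e_k$. Then $e_n \in \partial f(y_n)$ and $\bra{y_m}{e_n} = \half\sgn(n - m) + \half\delta_{mn} - \half$, while subdifferentials are of type (D) by \cite{GOSSEZ}.
\end{remark}

\begin{lemma}\label{EASYlem}
Let $T$ be maximally monotone of type {\rm(D)}, and $(x_n,x_n^*)$ be a bounded sequence in $E \times E^*$. Then
\begin{equation}\label{EASY}
\ts\limsup_m\liminf_n\bra{x_m}{x_n^*} \le \limsup_n\varphi_T(x_n,x_n^*).
\end{equation}
In particular, $T$ has no Gossez sequence.
\end{lemma}
\begin{proof}
Write $\Lambda$ and $d$ for the left and right sides of \eqref{EASY}. We can suppose that $d < \infty$. Choose a free ultrafilter on the positive integers along which $\liminf_n\bra{x_m}{x_n^*} \to \Lambda$, and let $x\dbs$ and $x^*$ be the weak$^*$ limits of $\wh{x_n}$ and $x_n^*$ along it. For all $m$, $\bra{x_m}{x^*} \ge \liminf_n\bra{x_m}{x_n^*}$, and so $\bra{x^*}{x\dbs} \ge \Lambda$. If $(a,a^*) \in \gra T$ then, passing to the limit in the definition of $\varphi_T(x_n,x_n^*)$,
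\begin{equation*}
\bra{a^*}{x\dbs} + \bra{a}{x^*} - \bra{a}{a^*} \le d.
\end{equation*}
Thus $\delta_T(x^*,x\dbs) \ge \Lambda - d$, and \eqref{EASY} follows from \Fac{NIfact}(b). For a sequence as in \Lem{MATRIXlem}, \eqref{EASY} would read $\alpha + \gamma \le \beta + \gamma$, which is false.
\end{proof}

\section{On multifunctions that are not of type (D)}\label{MAINsec}
In the next two lemmas, $T\colon\ E \toto E^*$ is maximally monotone and $0$ is an interior point of $D(T)$. A monotone multifunction is locally bounded at the interior points of its domain (see \cite{RTRLB}), so we can fix $\rho,M > 0$ such that
\begin{equation}\label{LB}
\|w\| \le \rho \quad\Longrightarrow\quad \hbox{there exists $w^* \in Tw$ with $\|w^*\| \le M$}.
\end{equation}
Let $(a,a^*) = \sum_it_i(a_i,a_i^*)$ be a convex combination of points of $\gra T$, and $\theta := \sum_it_i\bra{a_i}{a_i^*}$. Then
\begin{equation}\label{AVE}
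\bra{a}{a^*} \le \theta\quad\hbox{and}\quad \rho\|a^*\| \le \theta + M(\|a\| + \rho).
\end{equation}
The first inequality follows by expanding $\sum_{i,j}t_it_j\bra{a_i - a_j}{a_i^* - a_j^*} \ge 0$. For the second, let $(w,w^*)$ be as in \eqref{LB}. Averaging the inequalities $\bra{a_i - w}{a_i^* - w^*} \ge 0$ gives $\bra{w}{a^*} \le \theta - \bra{a - w}{w^*}$, and we take the supremum over $w$.
\par
\Lem{VIlem} is an existence result of a familiar kind, in the spirit of Debrunner and Flor \cite{DF}. We include a short proof.

\begin{lemma}\label{VIlem}
Let $C$ be a compact convex subset of $E$, $0 \in C$, and $g\colon\ C \to \RR$ be convex and continuous. Then there exists $(x,x^*) \in \gra T$ such that $x \in C$ and,
\begin{equation}\label{VI}
\all\ v \in C,\quad \bra{x}{x^*} + g(x) \le \bra{v}{x^*} + g(v).
\end{equation}
\end{lemma}
\begin{proof}
Choose $N \ge M$ so that, for all $v \in C$, $\rho N \ge M(\|v\| + \rho) + g(0) - g(v)$. Let $X := C \times \{x^* \in E^*\colon \|x^*\| \le N\}$, which is convex and norm$\times$weak$^*$ compact. Consider the continuous convex functions on $X$ given by
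\begin{equation}\label{FAMILY}
(x,x^*) \mapsto \bra{x}{a^*} + \bra{a - v}{x^*} - \bra{a}{a^*} + g(x) - g(v),
\end{equation}
where $(a,a^*) \in \gra T$ and $v \in C$. Since $g$ is convex, any convex combination of these functions is majorized by a function of the form
\begin{equation*}
\Phi(x,x^*) := \bra{x}{a^*} + \bra{a - v}{x^*} - \theta + g(x) - g(v),
\end{equation*}
where $v \in C$ and $a$, $a^*$, $\theta$ satisfy \eqref{AVE}. Choose $x^*$ so that $\|x^*\| \le N$ and $\bra{a - v}{x^*} = -N\|a - v\|$. If $\|a^*\| \le N$ then
\begin{equation*}
\Phi(v,x^*) \le \bra{v - a}{a^*} - N\|a - v\| \le 0.
\end{equation*}
If $\|a^*\| > N$ then
\begin{align*}
\Phi(0,x^*) &\le -N\|a - v\| + M(\|a\| + \rho) - \rho N + g(0) - g(v)\\
&\le M(\|v\| + \rho) - \rho N + g(0) - g(v) \le 0.
\end{align*}
Fan's theorem \cite{FAN} says that a family of lower semicontinuous convex functions on a compact convex set are all $\le 0$ at some common point, provided that each of their convex combinations is $\le 0$ somewhere. So there exists $(x,x^*) \in X$ at which all the functions \eqref{FAMILY} are $\le 0$. In other words,
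\begin{equation*}
\all\ v \in C,\quad \varphi_T(x,x^*) + g(x) \le \bra{v}{x^*} + g(v).
\end{equation*}
Taking $v = x$, we see that $\varphi_T(x,x^*) = \bra{x}{x^*}$. Thus $(x,x^*) \in \gra T$, and \eqref{VI} follows.
\end{proof}

The next lemma is the main step. We solve finite dimensional problems in which the distance to a given subspace $F$ is penalized slightly. If the solutions all stayed close to $F$ then the local compactness of $F$ would produce a point violating \eqref{GAP}. So some solution incurs a definite penalty, and this penalty will supply the $\eps$ in \eqref{GSEQ}.

\begin{lemma}\label{KEYlem}
Let $y \in E$, $f := \half\|\cdot - y\|^2$ and $\mu > 0$. Suppose that,
\begin{equation}\label{GAP}
\all\ (x,x^*) \in E \times E^*,\quad \varphi_T(x,x^*) + f(x) + \half\|x^*\|^2 - \bra{y}{x^*} \ge \mu.
\end{equation}
Then there exist $K,\eta > 0$ with the following property. For every finite dimensional subspace $F$ of $E$, there exists $(x,x^*) \in \gra T$ such that $\|x\| \le K$, $\|x^*\| \le K$ and,
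\begin{equation}\label{KEY}
\hbox{for all $v \in F$ with $\|v\| \le K$},\quad \bra{v - x}{x^*} \ge \eta + f(x) - f(v).
\end{equation}
\end{lemma}
\begin{proof}
If $(x,x^*) \in \gra T$ and $\bra{x}{x^*} + f(x) \le f(0)$ then, from \eqref{AVE},
\begin{equation*}
\rho\|x^*\| + f(x) \le f(0) + M(\|x\| + \rho).
\end{equation*}
So we can fix $K \ge \max\{1,\rho,M,\|y\|\}$ such that all these points satisfy $\|x\| \le K$ and $\|x^*\| \le K$. Fix $t \in (0,1)$ so that $10K^2t < \mu$, and let $\eta := \rho t^2$.
\par
Now let $F$ be given. For each finite dimensional subspace $L$ of $E$ containing $F$, apply \Lem{VIlem} with $C_L := \{v \in L\colon \|v\| \le 2K\}$ and $g := f + t\dist(\cdot,F)$. We obtain $(x_L,x_L^*) \in \gra T$ such that, for all $v \in C_L$,
\begin{equation}\label{K1}
\bra{x_L}{x_L^*} + f(x_L) + t\dist(x_L,F) \le \bra{v}{x_L^*} + f(v) + t\dist(v,F).
\end{equation}
Taking $v = 0$ shows that $\|x_L\| \le K$ and $\|x_L^*\| \le K$. If $\dist(x_L,F) \ge \rho t$ for some $L$ then \eqref{K1} gives \eqref{KEY}, with $(x,x^*) := (x_L,x_L^*)$.
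\par
Suppose, on the contrary, that for every $L$ there exists $b_L \in F$ such that $\|b_L - x_L\| < \rho t$. Let $w_L := (1 - t)(b_L - x_L)/t$. Then $\|w_L\| \le \rho$. Choose $w_L^* \in Tw_L$ as in \eqref{LB}, and let
\begin{equation*}
(c_L,c_L^*) := (1 - t)(x_L,x_L^*) + t(w_L,w_L^*).
\end{equation*}
Then $c_L = (1 - t)b_L \in F$, $\|c_L\| \le K$, $\|c_L^*\| \le K$ and $\|c_L^* - x_L^*\| \le 2Kt$. We also have $\bra{w_L}{w_L^*} + f(w_L) \le 3K^2$ and $\bra{x_L}{x_L^*} + f(x_L) \ge -K^2$. So, from the convexity of $\varphi_T$ and $f$, and \eqref{K1}, for all $v \in C_L$,
\begin{align*}
\varphi_T(c_L,c_L^*) + f(c_L)
&\le \bra{x_L}{x_L^*} + f(x_L) + 4K^2t\\
&\le \bra{v}{x_L^*} + f(v) + 2Kt + 4K^2t\\
&\le \bra{v}{c_L^*} + f(v) + 10K^2t.
\end{align*}
Direct the subspaces $L$ by inclusion. Since $F$ is finite dimensional, the net $(c_L,c_L^*)$ has a norm$\times$weak$^*$ cluster point $(c,c^*)$, and $\|c^*\| \le K$. If $u \in E$ and $\|u\| \le K$ then eventually $y + u \in C_L$. Thus, from the lower semicontinuity of $\varphi_T$,
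\begin{equation*}
\varphi_T(c,c^*) + f(c) \le \bra{y}{c^*} + \bra{u}{c^*} + \half\|u\|^2 + 10K^2t.
\end{equation*}
The infimum of $\bra{u}{c^*} + \half\|u\|^2$ over these $u$ is $-\half\|c^*\|^2$. So \eqref{GAP} gives $\mu \le 10K^2t$, contrary to the choice of $t$.
\end{proof}

\begin{theorem}\label{MAINthm}
Let $T\colon\ E \toto E^*$ be maximally monotone, and suppose that $D(T)$ has an interior point. Then $T$ is of type {\rm(D)} if, and only if, $T$ has no Gossez sequence.
\end{theorem}
\begin{proof}
``Only if'' is contained in \Lem{EASYlem}. Suppose that $T$ is not of type (D), so that \Fac{NIfact}(c) fails at some $(y,y^*)$. After translating $\gra T$, we can suppose that $0$ is an interior point of $D(T)$ and that $y^* = 0$. Then \eqref{GAP} holds for some $\mu > 0$. Apply \Lem{KEYlem} repeatedly, taking $F$ at the $n$th step to be the span of $x_1,\dots,x_{n-1}$. This gives a bounded sequence $(x_n,x_n^*)$ in $\gra T$ such that
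\begin{equation*}
m < n \quad\Longrightarrow\quad \bra{x_m - x_n}{x_n^*} \ge \eta + f(x_n) - f(x_m).
\end{equation*}
Since $f(x_n)$ is bounded, there is a subsequence along which it varies by less than $\eta/2$. This subsequence satisfies \eqref{GSEQ} with $\eps = \eta/2$.
\end{proof}

\section{Some consequences}\label{CONSsec}
\begin{corollary}
If $T$ is maximally monotone, $D(T)$ has an interior point and $\overline{R(T)}$ is not convex then $T$ has a Gossez sequence.
\end{corollary}
\begin{proof}
The range of a maximally monotone multifunction of type (D) has convex closure (see \cite{GOSSEZ} and \cite[Section 3]{PHELPS}). Now apply \Thm{MAINthm}.
\end{proof}

In the next result, no continuity or monotonicity is required of $\kappa$ or $Q$.

\begin{corollary}
Let $T_1,T_2\colon\ E \toto E^*$ be maximally monotone, and suppose that $D(T_1)$ has an interior point. Let $\kappa\colon\ E \to (0,\infty)$ and $1/\kappa$ be bounded on bounded sets, and let $Q\colon\ E \to E^*$ map bounded sets into compact sets. Suppose that, for all $x \in E$, $T_2x = \kappa(x)T_1x + Qx$. Then $T_1$ is of type {\rm(D)} if, and only if, $T_2$ is.
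\end{corollary}
\begin{proof}
Let $(x_n,x_n^*)$ be a Gossez sequence for $T_1$. Passing to a subsequence, we can suppose that $Qx_n$ converges in norm to some $q^*$, and that $\bra{x_n}{q^*}$ converges. Then $\bra{x_m - x_n}{Qx_n} \to 0$ as $m,n \to \infty$, and so a tail of $\big(x_n,\kappa(x_n)x_n^* + Qx_n\big)$ is a Gossez sequence for $T_2$. The hypotheses are symmetric in $T_1$ and $T_2$, so the result follows from \Thm{MAINthm}.
\end{proof}

An element of $E\dbs$ need not commute with a weak$^*$ integral, and so \Fac{NIfact}(b) cannot simply be integrated. A criterion in terms of sequences avoids this difficulty.

\begin{theorem}
Let $(\Omega,\sigma)$ be a measure space and, for all $\omega \in \Omega$, let $T_\omega\colon\ E \to E^*$ be single-valued and maximally monotone of type {\rm(D)}. Suppose that $\omega \mapsto \bra{y}{T_\omega x}$ is measurable for all $x,y \in E$, and that, for each $r > 0$, there is an integrable function $k_r$ such that $\|T_\omega x\| \le k_r(\omega)$ whenever $\|x\| \le r$. Define $T\colon\ E \to E^*$ by $\bra{y}{Tx} := \int\bra{y}{T_\omega x}\,d\sigma(\omega)$. Then $T$ is maximally monotone of type {\rm(D)}.
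\end{theorem}
\begin{proof}
A monotone map from $E$ into $E^*$ is maximally monotone exactly when it is norm-to-weak$^*$ continuous. So $T$ is maximally monotone, by dominated convergence. Suppose that $(x_n,Tx_n)$ satisfies \eqref{GSEQ}, with $\|x_n\| \le r$. Let
\begin{equation*}
d_n(\omega) := \bra{x_n}{T_\omega x_n}\quad\hbox{and}\quad p_{m,n}(\omega) := \bra{x_m}{T_\omega x_n}.
\end{equation*}
These functions are dominated by $rk_r$, and we can discard the set where $k_r = 0$. The functions $(d_n,2^{-1}p_{1,n},2^{-2}p_{2,n},\dots)/k_r$ form a bounded sequence in the Hilbert space $L_2(k_r\,d\sigma;\ell_2)$. By weak compactness and Mazur's theorem, there are finitely supported probability vectors $(t_{n,i})_{i \ge n}$ and functions $d,p_1,p_2,\dots$ such that, almost everywhere and for all $m$,
\begin{equation*}
\ts\sum_it_{n,i}d_i \to d\quad\hbox{and}\quad\sum_it_{n,i}p_{m,i} \to p_m\quad\hbox{as } n \to \infty.
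\end{equation*}
Let $\bar p_m := \sum_it_{m,i}p_i$. From \eqref{GSEQ} and dominated convergence, $\int(p_m - d)\,d\sigma \ge \eps$ for all $m$, and so $\int(\bar p_m - d)\,d\sigma \ge \eps$. On the other hand, apply \eqref{EASY} to $T_\omega$ and the sequence $\sum_it_{n,i}(x_i,T_\omega x_i)$. Since $\varphi_{T_\omega}$ is convex, we obtain $\limsup_m\bar p_m \le d$ almost everywhere. This contradicts Fatou's lemma. So $T$ has no Gossez sequence, and \Thm{MAINthm} applies.
\end{proof}

\section{On the copies of $G$ in a skew linear operator}\label{LINsec}
\begin{definition}
Let $S\colon\ E \to E^*$ be bounded, linear and {\em skew}, that is to say, $\bra{x}{Sx} = 0$ for all $x \in E$. Let $S^*\colon\ E\dbs \to E^*$ be its adjoint. The {\em index} $\nu(S) \in \{0,1,\dots,\infty\}$ is the supremum of the dimensions of the finite dimensional subspaces of $E\dbs$ on which the quadratic form $\bra{S^*x\dbs}{x\dbs}$ is negative definite.
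\par
For $n \ge 1$, let $X_n$ be the $\ell_1$-sum of $n$ copies of $\ell_1$, and let $G_n := G \oplus \cdots \oplus G\colon\ X_n \to X_n^*$. From \eqref{GSTAR}, the quadratic form of $G_n$ is $-\sum_{i = 1}^n\bra{x_i\dbs}{w\trs}^2$, and so $\nu(G_n) = n$.
\end{definition}

\begin{theorem}\label{COPYthm}
Let $S\colon\ E \to E^*$ be bounded, linear and skew, and $n \ge 1$. Then $\nu(S) \ge n$ if, and only if, there is a bounded linear map $U\colon\ X_n \to E$ such that
\begin{equation}\label{COPY}
U^*SU = G_n.
\end{equation}
\end{theorem}
\begin{proof}
If \eqref{COPY} holds then $\bra{S^*U\dbs x\dbs}{U\dbs x\dbs} = \bra{G_n^*x\dbs}{x\dbs}$ for all $x\dbs \in X_n\dbs$, and so $\nu(S) \ge \nu(G_n) = n$.
\par
For the converse, we regard $E$ as a subspace of $E\dbs$ and, for $w,z \in E\dbs$, write $[w,z] := \bra{S^*w}{z}$. If $x,y \in E$ and $z \in E\dbs$ then $S^*x = -Sx$, and so
\begin{equation}\label{C1}
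[x,y] = \bra{x}{Sy}\quad\hbox{and}\quad[x,z] = -\bra{Sx}{z} = -[z,x].
\end{equation}
If $z \in E\dbs$ and $H$ is a finite subset of $E\dbs$ then Helly's lemma, applied to the functionals $S^*w$ $(w \in H)$, provides $x \in E$ such that
\begin{equation}\label{C2}
\|x\| \le \|z\| + 1\quad\hbox{and,}\quad\all\ w \in H,\ [w,x] = [w,z].
\end{equation}
\par
Suppose that $\nu(S) \ge n$, and choose $w_1,\dots,w_n \in E\dbs$ so that $[w_i,w_j] + [w_j,w_i] = -2\delta_{ij}$. Choose $y_1,\dots,y_n \in E$ in turn, obtaining $y_j$ from \eqref{C2} with $z := w_j$ and $H := \{w_i - y_i\colon i < j\}$. Let $z_j := w_j - y_j$. Then $[z_i,z_j] = 0$ for $i < j$. From \eqref{C1}, we still have $[z_i,z_j] + [z_j,z_i] = -2\delta_{ij}$. Consequently,
\begin{equation}\label{C3}
\all\ i,j,\quad [z_i,z_j] = -\delta_{ij}.
\end{equation}
Next, choose elements $x_{1,1},\dots,x_{n,1},x_{1,2},\dots,x_{n,2},\dots$ of $E$ in this order. We obtain $x_{j,l}$ from \eqref{C2} with $z := z_j$, and with $H$ consisting of $z_1,\dots,z_n$ and the elements already chosen. If $x_{i,k}$ precedes $x_{j,l}$ then, from \eqref{C1}--\eqref{C3},
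\begin{equation*}
\bra{x_{i,k}}{Sx_{j,l}} = [x_{i,k},z_j] = -[z_j,x_{i,k}] = -[z_j,z_i] = \delta_{ij}.
\end{equation*}
Since $S$ is skew, it follows that $\bra{x_{i,k}}{Sx_{j,l}} = \delta_{ij}\sgn(l - k)$ for all $i,j,k,l$. The vectors $x_{i,k}$ are bounded, so there is a bounded linear map $U\colon\ X_n \to E$ that takes the $k$th unit vector of the $i$th summand to $x_{i,k}$. Now \eqref{COPY} follows from \eqref{GDEF}.
\end{proof}

\section{The complement of $\overline{R(A + \lambda J)}$}\label{TOPsec}
In this section, subsets of Banach spaces carry the norm topology. \Lem{DOWKERlem} is a convex version of Dowker's theorem on relations, \cite{DOWKER}.

\begin{lemma}\label{DOWKERlem}
Let $X$ and $Y$ be Banach spaces, and $W$ be an open subset of $X \times Y$. Suppose that all the sections $\{y\colon (x,y) \in W\}$ and $\{x\colon (x,y) \in W\}$ are convex. Then the projections $\pi_1W$ and $\pi_2W$ are homotopy equivalent.
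\end{lemma}
\begin{proof}
The open sets $\{x\colon (x,y) \in W\}$ $(y \in Y)$ cover $\pi_1W$. Let $(\psi_y)_{y \in Y}$ be a locally finite partition of unity subordinate to this cover, and $s(x) := \sum_y\psi_y(x)y$. Then $s$ is continuous and, by convexity, $(x,s(x)) \in W$. The maps $(x,y) \mapsto \big(x,(1 - t)y + ts(x)\big)$ form a deformation retraction of $W$ onto the graph of $s$, which is homeomorphic to $\pi_1W$. The same argument applies to $\pi_2W$.
\end{proof}

\begin{definition}
If $T$ is maximally monotone, let
\begin{equation*}
Z(T) := \{x\dbs \in E\dbs\colon \hbox{there exists $x^* \in E^*$ such that $\delta_T(x^*,x\dbs) > 0$}\}.
\end{equation*}
From \Fac{NIfact}, $Z(T) = \emptyset$ exactly when $T$ is of type (D).
\end{definition}

The computation \eqref{D2} below, in which a point of the bidual excludes a point from the range, has the same role as \cite[Theorem 2.2]{SIMONS}. We shall see that every point outside the closure of the range is excluded in this way.

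\begin{theorem}\label{DUALthm}
Let $T\colon\ E \to E^*$ be monotone and uniformly continuous on bounded sets. Let $f\colon\ E \to \RR$ be convex and bounded on bounded sets, and suppose that $f(x)/\|x\| \to \infty$ as $\|x\| \to \infty$. Then $E^* \setminus \overline{R(T + \partial f)}$ is homotopy equivalent to $Z(T)$. In particular, its homotopy type does not depend on $f$.
\end{theorem}
\begin{proof}
The hypotheses imply that $T$ is maximally monotone and bounded on bounded sets, and that the conjugates $f^*$ on $E^*$ and $f\dbs$ on $E\dbs$ are bounded on bounded sets, and hence continuous. Define convex functions on $E^* \times E\dbs$ by
\begin{align*}
\Theta(u^*,x\dbs) &:= \ts\sup_{a \in E}\big[\bra{a}{u^*} + \bra{Ta}{x\dbs} - \bra{a}{Ta}\big]\\
&\phantom{:}= \bra{u^*}{x\dbs} - \delta_T(u^*,x\dbs),\\
k(x^*,x\dbs) &:= \ts\inf_{u^* \in E^*}\big[\Theta(u^*,x\dbs) + f^*(x^* - u^*) + f\dbs(x\dbs)\big].
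\end{align*}
Since $\Theta(u^*,x\dbs) \ge \bra{T0}{x\dbs}$ and $f^* \ge -f(0)$, we have $k > -\infty$. Let $\|x\dbs\| \le r$ and $M_r := \sup_{\|a\| \le r}\|Ta\|$. There is a net $(a_\gamma)$ such that $\|a_\gamma\| \le r$, $\wh{a_\gamma} \to x\dbs$ weak$^*$, and $Ta_\gamma$ converges weak$^*$ to some $u^*$. Then $\|u^*\| \le M_r$ and, passing to the limit in $\bra{a_\gamma - a}{Ta_\gamma - Ta} \ge 0$, we obtain $\Theta(u^*,x\dbs) \le rM_r$. So $k$ is bounded above on bounded sets, and hence continuous. It follows that
\begin{equation*}
W := \{(x^*,x\dbs) \in E^* \times E\dbs\colon k(x^*,x\dbs) < \bra{x^*}{x\dbs}\}
\end{equation*}
is open and has convex sections. By \Lem{DOWKERlem}, it suffices to prove that
\begin{equation}\label{D1}
\pi_1W = E^* \setminus \overline{R(T + \partial f)}\quad\hbox{and}\quad\pi_2W = Z(T).
\end{equation}
\par
Now $(x^*,x\dbs) \in W$ exactly when $x^*$ can be written as $u^* + y^*$, with
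\begin{equation*}
f^*(y^*) + f\dbs(x\dbs) - \bra{y^*}{x\dbs} < \delta_T(u^*,x\dbs).
\end{equation*}
The infimum of the left side over $y^*$ is $0$. This gives the second equality in \eqref{D1}.
\par
Suppose that $x^* = Ta + b^*$, where $b^* \in \partial f(a)$. Then, for all $u^*$ and $x\dbs$,
\begin{equation}\label{D2}
\begin{aligned}
&\Theta(u^*,x\dbs) + f^*(x^* - u^*) + f\dbs(x\dbs)\\
&\quad\ge \big[\bra{a}{u^*} + \bra{Ta}{x\dbs} - \bra{a}{Ta}\big] + \big[\bra{a}{x^* - u^*} - f(a)\big]\\
&\qquad + \big[\bra{b^*}{x\dbs} - f^*(b^*)\big]\\
&\quad= \bra{x^*}{x\dbs} + \bra{a}{b^*} - f(a) - f^*(b^*) = \bra{x^*}{x\dbs}.
\end{aligned}
\end{equation}
So the open set $\pi_1W$ does not meet $R(T + \partial f)$, and hence does not meet its closure.
\par
Finally, suppose that $x^* \not\in \pi_1W$. For $(x,v^*) \in E \times E^*$, let $h(x,v^*)$ be the infimum of $\sum_it_i\bra{a_i}{Ta_i}$ over all representations of $(x,v^*)$ as a convex combination $\sum_it_i(a_i,Ta_i)$, with $\inf\emptyset = \infty$. Then $h$ is proper and convex, $h \ge \varphi_T$ and $h^* = \Theta$. Let
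\begin{equation*}
g(x,v^*) := f(x) - \bra{x}{x^*} + f^*(x^* - v^*).
\end{equation*}
Then $g$ is convex and continuous, and
\begin{equation*}
g^*(-u^*,-x\dbs) = f^*(x^* - u^*) + f\dbs(x\dbs) - \bra{x^*}{x\dbs}.
\end{equation*}
From the Fenchel duality theorem (see \cite{RTRFENCHEL}),
\begin{equation*}
\inf(\varphi_T + g) \le \inf(h + g) = \ts\sup_{x\dbs}\big[\bra{x^*}{x\dbs} - k(x^*,x\dbs)\big] \le 0.
\end{equation*}
Now $(\varphi_T + g)(x,v^*)$ is the sum of the two nonnegative quantities
\begin{equation}\label{D3}
\varphi_T(x,v^*) - \bra{x}{v^*}\quad\hbox{and}\quad f(x) + f^*(x^* - v^*) - \bra{x}{x^* - v^*}.
\end{equation}
So there is a sequence $(x_n,v_n^*)$ along which both tend to $0$. Since
\begin{equation*}
(\varphi_T + g)(x,v^*) \ge \bra{x}{T0 - x^*} + f(x) - f(0),
\end{equation*}
the sequence $(x_n)$ is bounded. If $s > 0$ and $\|e\| \le 1$ then, taking $a = x_n + se$ in the definition of $\varphi_T$,
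\begin{equation*}
s\bra{e}{v_n^* - T(x_n + se)} \le \varphi_T(x_n,v_n^*) - \bra{x_n}{v_n^*}.
\end{equation*}
Thus $\limsup_n\|v_n^* - Tx_n\| \le \sup_{n,e}\|T(x_n + se) - Tx_n\|$. Letting $s \to 0$ and using uniform continuity, $\|v_n^* - Tx_n\| \to 0$. Since the second quantity in \eqref{D3} tends to $0$, the Br\o ndsted--Rockafellar theorem \cite{BR} provides $(y_n,y_n^*) \in \gra\partial f$ such that $\|y_n - x_n\| \to 0$ and $\|y_n^* - (x^* - v_n^*)\| \to 0$. Using uniform continuity again, $Ty_n + y_n^* \to x^*$. This completes the proof of \eqref{D1}.
\end{proof}

The {\em skew part} of a bounded linear operator $A\colon\ E \to E^*$ is the operator $S$ defined by $\bra{x}{Sy} := \half\bra{x}{Ay} - \half\bra{y}{Ax}$.

\begin{theorem}\label{SPHEREthm}
Let $A\colon\ E \to E^*$ be bounded, linear and monotone, let $n$ be the index of its skew part, and $\lambda > 0$. Then $E^* \setminus \overline{R(A + \lambda J)}$ is empty if $n = 0$, is homotopy equivalent to the unit sphere of $\RR^n$ if $1 \le n < \infty$, and is nonempty and contractible if $n = \infty$.
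\end{theorem}
\begin{proof}
Let $S$ be the skew part of $A$, and $f(x) := \half\bra{x}{Ax} + \half\lambda\|x\|^2$. Then $A + \lambda J = S + \partial f$, so \Thm{DUALthm} reduces the problem to the study of $Z(S)$. Since $S$ is skew,
\begin{equation*}
\delta_S(x^*,x\dbs) = \bra{x^*}{x\dbs} - \ts\sup_{a \in E}\bra{a}{x^* + S^*x\dbs}.
\end{equation*}
This is $-\infty$ unless $x^* = -S^*x\dbs$. So, writing $q(z) := \bra{S^*z}{z}$, we have $Z(S) = \{z \in E\dbs\colon q(z) < 0\}$. This settles the case $n = 0$. Orthogonality will now refer to the symmetric bilinear form associated with $q$.
\par
If $1 \le n < \infty$, let $V$ be an $n$-dimensional subspace on which $q$ is negative definite. Then $E\dbs$ is the topological direct sum of $V$ and $V^\perp$ and, from the maximality of $n$, $q \ge 0$ on $V^\perp$. The maps $v + w \mapsto v + (1 - t)w$ $(v \in V,\ w \in V^\perp)$ form a deformation retraction of $Z(S)$ onto $V \setminus \{0\}$.
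\par
Suppose that $n = \infty$. Since $Z(S)$ is open, any continuous map from a finite dimensional sphere into $Z(S)$ is homotopic in $Z(S)$, by uniform approximation, to a map with values in a finite dimensional subspace $F$. A negative definite subspace of dimension greater than $\dim F$ contains an element $w \ne 0$ of $F^\perp$. For all $z \in F \cap Z(S)$ and $t \in [0,1]$,
\begin{equation*}
q\big((1 - t)z + tw\big) = (1 - t)^2q(z) + t^2q(w) < 0.
\end{equation*}
So the map is homotopic to a constant. Thus $Z(S)$ is nonempty and path connected, and its homotopy groups vanish. An open subset of a Banach space with these properties is contractible (see \cite{PALAIS}).
\end{proof}

\begin{corollary}\label{TWOcor}
For all $\lambda > 0$, the set $\ell_\infty \setminus \overline{R(G + \lambda J)}$ has exactly two components, and both are contractible. This remains true if $J$ is the duality map of any equivalent norm on $\ell_1$.
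\end{corollary}
\begin{proof}
The index does not depend on the choice of equivalent norm, and $\nu(G) = 1$. Now apply \Thm{SPHEREthm}.
\end{proof}

\begin{remark}
Since $X_n$ is isometric to $\ell_1$ and $\nu(G_n) = n$, spheres of all dimensions occur when $E = \ell_1$. The operator $F$ of Fitzpatrick and Phelps \cite{FP}, which is treated alongside $G$ in \cite{BMW}, behaves differently. It is defined on $L_1[0,1]$ by $\bra{x}{Fy} = \iint\sgn(t - s)x(t)y(s)\,ds\,dt$. Take disjoint intervals $I_1 < \cdots < I_n$. Inside $I_i$, take a sequence of disjoint intervals moving to the left, and let $z_i$ be a weak$^*$ cluster point in $L_1\dbs$ of their normalized indicator functions. Then $\bra{F^*z_i}{z_i} = -1$, and $\bra{F^*z_i}{z_j} = \sgn(i - j)$ for $i \ne j$. Thus $\nu(F) \ge n$ for every $n$, and so $L_\infty \setminus \overline{R(F + \lambda J)}$ is nonempty and contractible.
\end{remark}

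\section{An unbounded skew linear operator}\label{EXsec}
We now show that the interior point in \Thm{MAINthm} is needed, even for linear operators.

\begin{definition}
For $t \ge 1$, let $p(t)$ be the exponent of $2$ in the integer $t$. For $j \ge 0$, let $N_j := \{t \ge 1\colon p(t) = j\}$ and $\eps_j := 2^{-j^2}$. The sets $N_j$ are infinite, $\min N_j = 2^j > j$, and $\sum_{t > s}\eps_t = o(\eps_s)$ as $s \to \infty$. For $s \ge 1$ and $x \in \ell_1$, let
\begin{equation*}
u_s(x) := \ts\sum_{t \in N_s}x_t\quad\hbox{and}\quad M_s := \eps_{p(s)}/\eps_s.
\end{equation*}
In this section,
\begin{equation*}
E := \{x \in \ell_1\colon M_su_s(x) \to 0\},\quad\hbox{with}\quad\|x\| := \|x\|_1 + \ts\sup_sM_s|u_s(x)|.
\end{equation*}
Then $E$ contains the unit vectors $e_t$, and is isometric to a closed subspace of $\ell_1 \oplus_1 c_0$. We regard $\ell_\infty$ as a linear subspace of $E^*$. Let $Y$ be the set of those $y \in \ell_\infty$ that tend to $0$ along each $N_j$. Finally, define $B\colon\ \ell_\infty \to \ell_1$ by
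\begin{equation*}
By := \ts\sum_{t \ge 1}\eps_t\big(y_{2^t}e_t - y_te_{2^t}\big).
\end{equation*}
\end{definition}

\begin{lemma}\label{Blem}
{\rm(a)}\enspace $B$ is compact and injective and, for all $y \in \ell_\infty$, $\bra{By}{y} = 0$.
\par\noindent
{\rm(b)}\enspace $B(Y) \subset E$.
\par\noindent
{\rm(c)}\enspace For all $y \in Y$, $\|y\|_{E^*} \le \|y\|_\infty \le 2\|y\|_{E^*}$. Consequently, $Y$ is closed in $E^*$.
\end{lemma}
\begin{proof}
In (a), only the injectivity needs proof. If $By = 0$ then the $2^s$th coordinate gives $y_{2^{2^s}} = (\eps_s/\eps_{2^s})y_s$, and so $\|y\|_\infty \ge 8|y_s|$ for all $s \ge 1$. Thus $y = 0$.
\par
If $y \in Y$ then $u_s(By) = \sum_{t \in N_s}\eps_ty_{2^t} - \eps_sy_s$, and so $M_su_s(By) = -\eps_{p(s)}y_s + o(1)$. This tends to $0$, because $y$ is bounded, $\eps_j \to 0$, and $y$ tends to $0$ along each $N_j$. This gives (b).
\par
If $t$ and $t'$ are distinct elements of $N_j$ then $\|e_t - e_{t'}\| = 2$, and so $|y_t - y_{t'}| \le 2\|y\|_{E^*}$. Letting $t' \to \infty$ in $N_j$ gives the second inequality in (c). The first is clear, and $Y$ is closed in $\ell_\infty$.
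\end{proof}

\begin{theorem}\label{EXthm}
Let $A$ be the skew linear operator with graph $\{(By,y)\colon y \in Y\} \subset E \times E^*$. Then $A$ is maximally monotone and has no Gossez sequence, but $A$ is not of type {\rm(D)}.
\end{theorem}
\begin{proof}
Suppose that $(x,x^*) \in E \times E^*$ and $\bra{x - By}{x^* - y} \ge 0$ for all $y \in Y$. Since $\bra{By}{y} = 0$ and $Y$ is a subspace,
\begin{equation}\label{E1}
\all\ y \in Y,\quad \bra{x}{y} + \bra{By}{x^*} = 0.
\end{equation}
By the Hahn--Banach theorem, there exist $b \in \ell_\infty$ and $a \in \ell_1$ such that,
\begin{equation}\label{E2}
\all\ v \in E,\quad\bra{v}{x^*} = \ts\sum_tv_tb_t + \sum_sa_sM_su_s(v).
\end{equation}
Let $\xi_t := \bra{e_t}{x^*} = b_t + a_{p(t)}M_{p(t)}$, where $a_0M_0$ is read as $0$. Taking $y = e_r$ in \eqref{E1},
\begin{equation}\label{E3}
x_r = \begin{cases}
\eps_r\xi_{2^r} - \eps_s\xi_s&\hbox{if $r = 2^s$ for some $s \ge 1$;}\\
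\eps_r\xi_{2^r}&\hbox{otherwise.}
\end{cases}
\end{equation}
If $r \in N_s$ then $\eps_r\xi_{2^r} = \eps_rb_{2^r} + \eps_sa_r$. So, summing \eqref{E3} over $r \in N_s$,
\begin{equation*}
|u_s(x) + \eps_s\xi_s| \le \|b\|_\infty\ts\sum_{r > s}\eps_r + \eps_s\sum_{r > s}|a_r| = o(\eps_s).
\end{equation*}
As $s \to \infty$ in a fixed $N_j$, $u_s(x)/\eps_s = M_su_s(x)/\eps_j \to 0$, and consequently $\xi_s = b_s + a_jM_j \to 0$. It follows that $|a_jM_j| \le \|b\|_\infty$ for all $j$, and so $\xi \in Y$. The double series in \eqref{E2} therefore converges absolutely, and $x^* = \xi$. Now \eqref{E3} says that $x = B\xi$. Thus $A$ is maximally monotone.
\par
Let $(By_n,y_n)$ be a bounded sequence in $\gra A$. From \Lem{Blem}(c) and (a), $(y_n)$ is bounded in $\ell_\infty$ and a subsequence of $(By_n)$ converges in $\ell_1$. Along this subsequence, $\bra{By_m - By_n}{y_n} \to 0$. So $A$ has no Gossez sequence.
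\par
Finally, let $e^* := (1,1,\dots) \in E^* \setminus Y$. From \Lem{Blem}(c) and the Hahn--Banach theorem, there exists $x\dbs \in E\dbs$ such that $\bra{e^*}{x\dbs} = 1$ and, for all $y \in Y$, $\bra{y}{x\dbs} = -\bra{By}{e^*}$. Then, for all $y \in Y$,
\begin{equation*}
\bra{y - e^*}{\wh{By} - x\dbs} = \bra{By}{y} - \bra{y}{x\dbs} - \bra{By}{e^*} + 1 = 1.
\end{equation*}
So $\delta_A(e^*,x\dbs) = 1$ and, from \Fac{NIfact}, $A$ is not of type (D).
\end{proof}

\begin{problem}
Does \Thm{MAINthm} remain true if $R(T)$, rather than $D(T)$, is assumed to have an interior point?
\end{problem}

\begin{thebibliography}{99}

\bibitem{HEINZ} H. H. Bauschke, {\em Projection algorithms and monotone operators}, Ph.D. thesis, Simon Fraser University, 1996.

\bibitem{BB} H. H. Bauschke and J. M. Borwein, {\em Maximal monotonicity of dense type, local maximal monotonicity, and monotonicity of the conjugate are all the same for continuous linear operators}, Pacific J. Math. {\bf 189} (1999), 1--20.

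\bibitem{BBWY} H. H. Bauschke, J. M. Borwein, X. Wang and L. Yao, {\em Construction of pathological maximally monotone operators on non-reflexive Banach spaces}, Set-Valued Var. Anal. {\bf 20} (2012), 387--415.

\bibitem{BMW} H. H. Bauschke, W. M. Moursi and X. Wang, {\em Maximally monotone operators with ranges whose closures are not convex and an answer to a recent question by Stephen Simons}, Proc. Amer. Math. Soc. {\bf 148} (2020), 2035--2044.

\bibitem{BOT} R. I. Bo\c t, {\em Failure of Rockafellar's sum conjecture via an explicit non-(FPV) operator}, arXiv:2609.13906.

\bibitem{BR} A. Br\o ndsted and R. T. Rockafellar, {\em On the subdifferentiability of convex functions}, Proc. Amer. Math. Soc. {\bf 16} (1965), 605--611.

\bibitem{BS} O. Bueno and B. F. Svaiter, {\em A non-type (D) operator in $c_0$}, Math. Program. {\bf 139} (2013), 81--88.

\bibitem{DF} H. Debrunner and P. Flor, {\em Ein Erweiterungssatz f\"ur monotone Mengen}, Arch. Math. {\bf 15} (1964), 445--447.

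\bibitem{DOWKER} C. H. Dowker, {\em Homology groups of relations}, Ann. of Math. {\bf 56} (1952), 84--95.

\bibitem{FAN} K. Fan, {\em Existence theorems and extreme solutions for inequalities concerning convex functions or linear transformations}, Math. Z. {\bf 68} (1957), 205--216.

\bibitem{FITZ} S. Fitzpatrick, {\em Representing monotone operators by convex functions}, Proc. Centre Math. Anal. Austral. Nat. Univ. {\bf 20} (1988), 59--65.

\bibitem{FP} S. Fitzpatrick and R. R. Phelps, {\em Some properties of maximal monotone operators on nonreflexive Banach spaces}, Set-Valued Anal. {\bf 3} (1995), 51--69.

\bibitem{GOSSEZ} J.-P. Gossez, {\em Op\'erateurs monotones non lin\'eaires dans les espaces de Banach non r\'eflexifs}, J. Math. Anal. Appl. {\bf 34} (1971), 371--395.

\bibitem{GOSSEZRANGE} J.-P. Gossez, {\em On the range of a coercive maximal monotone operator in a nonreflexive Banach space}, Proc. Amer. Math. Soc. {\bf 35} (1972), 88--92.

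\bibitem{GOSSEZCONV} J.-P. Gossez, {\em On a convexity property of the range of a maximal monotone operator}, Proc. Amer. Math. Soc. {\bf 55} (1976), 359--360.

\bibitem{GROTH} A. Grothendieck, {\em Crit\`eres de compacit\'e dans les espaces fonctionnels g\'en\'eraux}, Amer. J. Math. {\bf 74} (1952), 168--186.

\bibitem{HLM} S. Hanneke, R. Livni and S. Moran, {\em Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games}, Proceedings of the 34th Conference on Learning Theory, 2021.

\bibitem{JAMES} R. C. James, {\em Weak compactness and reflexivity}, Israel J. Math. {\bf 2} (1964), 101--119.

\bibitem{LP} J. Lindenstrauss and A. Pe\l czy\'nski, {\em Absolutely summing operators in $\mathcal L_p$-spaces and their applications}, Studia Math. {\bf 29} (1968), 275--326.

\bibitem{MASNEW} M. Marques Alves and B. F. Svaiter, {\em A new old class of maximal monotone operators}, J. Convex Anal. {\bf 16} (2009), 881--890; arXiv:0805.4597.

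\bibitem{MASD} M. Marques Alves and B. F. Svaiter, {\em On Gossez type (D) maximal monotone operators}, J. Convex Anal. {\bf 17} (2010), 1077--1088.

\bibitem{PALAIS} R. S. Palais, {\em Homotopy theory of infinite dimensional manifolds}, Topology {\bf 5} (1966), 1--16.

\bibitem{PHELPS} R. R. Phelps, {\em Lectures on maximal monotone operators}, Extracta Math. {\bf 12} (1997), 193--230.

\bibitem{RTRFENCHEL} R. T. Rockafellar, {\em Extension of Fenchel's duality theorem for convex functions}, Duke Math. J. {\bf 33} (1966), 81--89.

\bibitem{RTRLB} R. T. Rockafellar, {\em Local boundedness of nonlinear, monotone operators}, Michigan Math. J. {\bf 16} (1969), 397--407.

\bibitem{RANGE} S. Simons, {\em The range of a monotone operator}, J. Math. Anal. Appl. {\bf 199} (1996), 176--201.

\bibitem{SIMONS} S. Simons, {\em Gossez's skew linear map and its pathological maximally monotone multifunctions}, Proc. Amer. Math. Soc. {\bf 147} (2019), 4355--4361; arXiv:1807.06152.

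\bibitem{YANG} W. Yang, {\em Nonmaximal sums of maximally monotone operators under Rockafellar's constraint qualification}, arXiv:2609.10487.

\end{thebibliography}

\end{document}
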